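# ON THE NUMBER OF WELL-CONDITIONED SUBDICTIONARIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted invertibility principle says that a dictionary with small spectral norm contains at least one large, well-conditioned subdictionary. If the dictionary is also very incoherent, then almost all subdictionaries are well conditioned. This paper asks how many are well conditioned when the coherence is not small. Let $r$ be the stable rank of a dictionary with unit-norm columns. For each $m\le r$, at least a fraction $e^{-m}$ of the $m$-column subdictionaries meet the Spielman–Srivastava bound $\sigma_{\min}>1-\sqrt{m/r}$, and the base $e$ is optimal.

Now fix a coherence bound $\mu$ and a tolerance $\varepsilon$ in $(0,1]$, and put $k=\lceil\varepsilon/\mu\rceil$. When $m/r$ is below a constant that depends on $\mu$ and $\varepsilon$, the fraction of subdictionaries whose Gram matrix is within $\varepsilon$ of the identity is at least $\exp(-C_{\mu,\varepsilon}\,m^{k+1}/r^k)$. Examples match this bound up to the constant. The worst-case threshold for a random subdictionary is therefore $r^{k/(k+1)}$.

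The proofs bound probabilities from below by determinants. As applications, we estimate how many columns must be deleted to repair a random subdictionary, and we count the partitions in the Marcus–Spielman–Srivastava theorem.

*Key words and phrases.* Birthday problem, coherence, dictionary, interlacing family, random matrix, restricted invertibility.

## 1. INTRODUCTION

A *dictionary* is a $d\times N$ complex matrix $\Phi$ with unit-norm columns, and a *subdictionary* is a column submatrix. The coefficients of a sparse signal are stably determined only when the participating columns are well conditioned. It is therefore useful to know what proportion of the subdictionaries have this property.

Two kinds of answer are available. Bourgain and Tzafriri [BT87] showed that a bound on $\|\Phi\|$ produces one good subdictionary. Tropp [Tro08a] showed that nearly all subdictionaries are good if the columns also have very small inner products. To explain the extra hypothesis, he considers two copies of an orthonormal basis [Tro08a, Sec. 3.2]. By the birthday paradox, a random set of many more than $\sqrt d$ columns usually contains a repetition.

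This example suggests two questions. Is a repeated basis the worst dictionary? If so, how does the situation improve when the inner products are bounded by a constant such as $0.9$ or $0.1$?

For linear independence in a tight frame, the first question has an easy answer, which we regard as folklore.

**Proposition 1.** *Suppose that $\Phi\Phi^*=(N/d)I$, and let $X$ be a uniformly random $m$-column subdictionary, where $m\le d$. Then*

$$\mathbb P\{X\text{ has linearly independent columns}\}\ \ge\ \prod_{j=0}^{m-1}\frac{1-j/d}{1-j/N}.\tag{1.1}$$

*Equality holds when $\Phi$ consists of $N/d$ copies of an orthonormal basis.*

*Proof.* By the Cauchy–Binet formula, the product equals $\mathbb E\det(X^*X)$. Hadamard's inequality gives $\det(X^*X)\le1$. For a repeated basis, each determinant is zero or one. $\square$

To control the smallest singular value, one would like to use $\det(X^*X-\lambda I)$ instead. The obstacle is that an ill-conditioned subdictionary can make this determinant positive. We will show that, when $\lambda$ lies below the roots of the expected determinant, the *total* contribution of the ill-conditioned subdictionaries is nonpositive.

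**1.1. Contributions.** We prove lower bounds on the fraction of well-conditioned subdictionaries that remain informative when this fraction is exponentially small. The first bound needs no coherence hypothesis, and it holds up to the optimal restricted invertibility constant. The second shows that the birthday threshold $d^{1/2}$ is the first term of a sequence $d^{1/2},d^{2/3},d^{3/4},\dots$. For tight frames, these are the sizes guaranteed as the coherence falls through a sequence of constants.

**1.2. Outline.** Section 2 states the main theorems, and Section 3 compares them with the literature. Section 4 lists the technical tools. Sections 5 and 6 derive the main theorems from these tools, and Sections 7 and 8 give applications. Sections 9 and 10 prove the tools.

## 2. BACKGROUND AND MAJOR RESULTS

**2.1. Notation.** We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector. The symbols $\preceq$ and $\prec$ denote the semidefinite order and its strict version. For a square matrix $A$, the principal submatrix indexed by $T$ is $A_T$. For a dictionary, $\Phi_T$ is the column submatrix. The empty matrix is positive definite, with norm zero and determinant one.

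A *random $m$-column subdictionary* is drawn uniformly, and $m\ge1$ throughout. A *Bernoulli set of density $p$* contains each index independently with probability $p$.

**2.2. The dictionary.** The columns of $\Phi$ are $\varphi_1,\dots,\varphi_N$, and the hollow Gram matrix is $H=\Phi^*\Phi-I$. Thus $X^*X-I=H_T$ when $X=\Phi_T$. We will use the elementary bounds

$$H\succeq-I,\qquad \|H\|\le\|\Phi\|^2,\qquad \operatorname{tr}H^2\le\operatorname{tr}(\Phi^*\Phi)^2\le N\|\Phi\|^2.\tag{2.1}$$

The *stable rank* of the dictionary and the *load* of an $m$-column subdictionary are

$$r=\frac N{\|\Phi\|^2}\qquad\text{and}\qquad\gamma=\frac mr .$$

For a tight frame, $r=d$. The *coherence* $\mu$ is the largest modulus of an entry of $H$. The *restricted isometry constants* are $\delta_k=\max_{|S|\le k}\|H_S\|$. We always have $\delta_1=0$, and Gershgorin's theorem gives $\delta_k\le(k-1)\mu$.

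**2.3. Results for general dictionaries.** The first theorem is a counting form of restricted invertibility.

**Theorem A.** *Let $X$ be a random $m$-column subdictionary of a dictionary $\Phi$, and assume that $\gamma\le1$. For each $\varepsilon\ge2\sqrt\gamma-\gamma$,*

$$\mathbb P\{\sigma_{\min}^2(X)>1-\varepsilon\}\ \ge\ \exp\left(-m\cdot\min\left\{1,\ \frac{\gamma}{2(\varepsilon-\sqrt\gamma)^2}\right\}\right).$$

*In particular, $\mathbb P\{\sigma_{\min}(X)>1-\sqrt\gamma\}\ge e^{-m}$.*

When $\gamma=\varepsilon=1$, the minimum is read as one. Neither entry of the minimum can be multiplied by a constant smaller than one. To see this, take $\varepsilon=1$ and let the number of copies of the basis in Proposition 1 tend to infinity. The probability tends to $\prod_{j<m}(1-j/d)$. This product is at most $\exp(-m(m-1)/2d)$, and for $m=d$ it equals $d!/d^d=e^{-(1-o(1))d}$.

The next theorem controls both extreme singular values, and it takes advantage of any information about small sets of columns.

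**Theorem B.** *There is an absolute constant $C$ with the following property. Let $k\ge1$, let $\Phi$ be a dictionary with $\delta_k\le1$, and let $X$ be a random $m$-column subdictionary. If $0<\eta\le1$ and $C\gamma\le\eta^2$, then*

$$\mathbb P\{\|X^*X-I\|<\delta_k+\eta\}\ \ge\ \exp\left(-m\left(\frac{C\gamma}{\eta^2}\right)^{k}\right).$$

The case $k=1$ applies to every dictionary. Our proof gives $C=2^{29}$, and we have not tried to reduce this value. The power of $\gamma$ is optimal, as the next result shows.

**Theorem C.** *Fix $\mu,\varepsilon\in(0,1]$, and put $k=\lceil\varepsilon/\mu\rceil$. Let $X$ denote a random $m$-column subdictionary.*

1. *There is a number $K=K(\mu,\varepsilon)$ such that every dictionary with coherence at most $\mu$ satisfies*
$$\mathbb P\{\|X^*X-I\|<\varepsilon\}\ge\exp\big(-m(K\gamma)^k\big)\qquad\text{when }K\gamma\le1.$$
2. *For each multiple $N$ of $k+1$, some $N$-column dictionary with coherence at most $\mu$ and $\|\Phi\|^2\le2$ satisfies*
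$$\mathbb P\{\|X^*X-I\|<\varepsilon\}\le\exp\big(-m(\gamma/16)^k\big)\qquad\text{when }2k\le m\le N.$$

Since $m\gamma^k=m^{k+1}/r^k$, the probability tends to one whenever $m=o(r^{k/(k+1)})$. For the examples, it tends to zero when $m/r^{k/(k+1)}\to\infty$. For instance, in any tight frame with coherence at most $0.99$, almost all sets of $o(d^{2/3})$ columns are linearly independent.

**2.4. Results for pairs of orthonormal bases.** For two bases, independent sampling gives a closed formula.

**Theorem D.** *Let $\Phi$ be any pair of orthonormal bases for $\mathbb C^d$. Form $X$ by keeping the $j$th column of the first basis with probability $p_j$ and each column of the second basis with probability $p$, all independently. If $\varepsilon>\sqrt{p\max_jp_j}$, then*

$$\mathbb P\{\|X^*X-I\|<\varepsilon\}\ \ge\ \prod_{j=1}^d\left(1-\frac{p\,p_j}{\varepsilon^2}\right).$$

*Equality holds when the bases coincide and $\varepsilon=1$.*

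Taking $p_j\in\{0,1\}$ allows an arbitrary set $\Omega$ of columns from the first basis, as in [Tro08a, Thm. C]. The bound is then $(1-p/\varepsilon^2)^{|\Omega|}$ for $\varepsilon>\sqrt p$, whatever the coherence.

**2.5. Applications and limitations.** Section 7 shows that the exponent in Theorem B also bounds the expected number of deletions needed to repair a random subdictionary. Section 8 shows that a fraction at least $e^{-d/11}$ of all partitions of a unit-norm tight frame into two parts have Kadison–Singer quality, regardless of $N$.

We prove optimality of the constants in Theorem A only at $\varepsilon=1$. We do not claim that the dependence on $\eta$ in Theorem B is optimal.

## 3. RELATED WORK

**3.1. Results from sparse approximation.** Theorem B of [Tro08a] gives good conditioning with high probability when $\mu^2m\log m$ and $\gamma$ are small. Later work requires only that $\mu$ and $\gamma$ be small multiples of $1/\log N$ [Tro08b, CD12]. For bounded spectral norm and coherence at most $(\log N)^{-1-\alpha}$ with $\alpha>0$, random paving permits a proportional number of columns [BT91, Tro08c].

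In all these results, the coherence must tend to zero. Schnass [Sch26] treats coherent dictionaries by changing the sampling law so that coherent selections are rejected. We keep uniform sampling and allow constant coherence.

Theorem B also connects with the incoherent regime. If $16C\gamma\le1$, the choices $k=\lceil1/(4\mu)\rceil$ and $\eta=1/4$ give

$$\mathbb P\{\|X^*X-I\|\ge1/2\}\le m\,(16C\gamma)^{1/(4\mu)}.$$

**3.2. Results from Banach space geometry.** The sharp form of the Bourgain–Tzafriri principle appears in [SS12].

**Proposition 2** (Spielman–Srivastava). *If $\gamma\le1$, then some $m$-column subdictionary satisfies $\sigma_{\min}\ge1-\sqrt\gamma$.*

This bound is asymptotically optimal; see [MSS22, Sec. 1]. Theorem A replaces one subdictionary by $e^{-m}\binom Nm$ of them, with no loss in the singular value.

Marcus, Spielman, and Srivastava [MSS22] and Ravichandran [Rav16] refine Proposition 2 by means of interlacing families. Their papers are the closest precedents for Theorem A. We use Ravichandran's family and the standard barrier estimate. The added ingredient is Theorem 4, which converts the *value* of the expected polynomial into a probability, whereas the usual argument converts its extreme *root* into an existence statement.

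Vershynin [Ver06] constructs distributions on well-conditioned sets with large marginals. Huang, Rudelson, and Tikhomirov [HRT26] prove that well-invertible subsets of certain sparse matrices are rare. Their upper bounds complement our lower bounds. We know of no earlier lower bound with the exponents in Theorems A–C.

**3.3. Sources of the methods.** Theorem 3 resembles Shearer's form of the local lemma [She85], with a determinant in place of the independence polynomial. Convexity of truncated determinants in rank-one directions is known in the calculus of variations [Šve92]. Akbas and Sra [AS26] use a truncated determinant as a weight in small-ball estimates for Gaussian matrix series. Section 10 adapts the Combes–Thomas decay principle [CT73] to a Fourier–Walsh expansion. The coupling in Section 7 follows Marton's method [Mar96].

## 4. THE TOOLS

**4.1. Key technical results.** The first two results bound a probability from below by a determinant or an expected characteristic polynomial.

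**Theorem 3** (Determinant Bound). *Let $A$ be Hermitian with nonnegative diagonal, and let $T$ contain each index $j$ independently with probability $p_j$. Put $B=P^{1/2}AP^{1/2}$, where $P=\operatorname{diag}(p_j)$. If $B\prec I$, then*

$$\mathbb P\{A_T\prec I\}\ge\det(I-B).$$

*If $A$ has zero diagonal and $\|B\|<1$, then*

$$\mathbb P\{\|A_T\|<1\}\ge\det(I-B^2).$$

An *interlacing martingale* is a martingale $q_0,\dots,q_L$ of monic, real-rooted polynomials of degree $n$ on a finite probability space, with $q_0$ deterministic, that has the following property. Given the past at time $t$, there is a number $\xi$ that lies weakly between the two largest roots of every possible value of $q_{t+1}$. When $n=1$, the second root is taken to be $-\infty$. The property holds whenever the possible values have a common interlacing.

**Theorem 4** (Counting in an Interlacing Family). *Let $q_0,\dots,q_L$ be an interlacing martingale of degree $n$, and assume that the roots of $q_L$ always sum to zero. If $\varepsilon>0$ exceeds all roots of $q_0$, then*

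$$\mathbb P\{\varepsilon\text{ exceeds all roots of }q_L\}\ \ge\ \varepsilon^{-n}q_0(\varepsilon).$$

The next result says that few eigenvalues of a random subdictionary escape the range allowed by small sets of columns.

**Theorem 5** (Few Outliers). *Suppose that $\delta_k\le1$. Let $T$ be a Bernoulli set of density $p>0$, and let $u\ge4p\|\Phi\|^2$. The expected number of eigenvalues of $H_T$ with modulus greater than $\delta_k+u$ is at most*

$$pN\left(\frac{32\,p\|\Phi\|^2}{u^2}\right)^k.$$

The last result says that random halving nearly halves the excess norm, at a cost in probability that is exponential in the number of outliers.

**Theorem 6** (Halving). *Let $0\le\delta\le1$, and let $h,s,u>0$ satisfy*

$$s\le h,\qquad u\le h/2,\qquad 4u\le s\max\{1,h\}.$$

*Suppose that $\|H_U\|\le\delta+2h-s$ and that $H_U$ has $\nu$ eigenvalues with modulus greater than $\delta+u$. If $T$ is a Bernoulli subset of $U$ with density $1/2$, then*

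$$\mathbb P\{\|H_T\|<\delta+h\}\ \ge\ \left(\frac s{12h}\right)^\nu.$$

Theorems 3, 4, and 6 are proved in Section 9, and Theorem 5 in Section 10.

**4.2. Standard facts.** By Cauchy's interlacing theorem, the events $\{A_T\prec I\}$ and $\{\|A_T\|<1\}$ are decreasing in $T$. For the same reason, the number of eigenvalues of $A_T$ outside a fixed interval is increasing in $T$. This lets us use a classical correlation inequality [Har60].

**Proposition 7** (Harris). *If the indices of $T$ are chosen independently and $f,g$ are decreasing functions of $T$, then $\mathbb E(fg)\ge\mathbb Ef\cdot\mathbb Eg$.*

We also need the barrier estimate for derivatives; see [Rav16, Prop. 3.1].

**Proposition 8** (Barrier). *Let $f$ be a real-rooted polynomial of degree at least two. Suppose that $b$ exceeds its roots and that $(f'/f)(b)\le t$. Then $b'=b-1/t$ exceeds the roots of $f$ and of $f'$, and $(f''/f')(b')\le t$.*

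*Proof.* We have $f'/f=\sum_i1/(x-\lambda_i)$, where $\lambda_i$ are the roots. Each term is less than $t$ at $b$, which gives the first claim. To the right of the roots, $g=f/f'$ is a multiple of a harmonic mean of positive affine functions, so it is concave. Since $g'=1-gf''/f'$,

$$\frac1t\le g(b)\le g(b')+\frac{g'(b')}t=\frac1t+g(b')\left(1-\frac{(f''/f')(b')}t\right).$$

The second claim follows because $g(b')>0$. $\square$

## 5. PAIRS OF ORTHONORMAL BASES

**5.1. Proof of Theorem D.** For a pair of orthonormal bases,

$$H=\begin{bmatrix}0&F\\F^*&0\end{bmatrix}$$

with $F$ unitary. Every principal submatrix has a spectrum that is symmetric about zero. Hence $\|H_T\|<\varepsilon$ if and only if $H_T\prec\varepsilon I$.

Apply the first part of Theorem 3 to $A=H/\varepsilon$. The upper off-diagonal block of $B$ is $\varepsilon^{-1}\sqrt p\,\operatorname{diag}(\sqrt{p_j})F$, so the eigenvalues of $B$ are $\pm\sqrt{pp_j}/\varepsilon$. This gives the stated product.

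If the bases coincide and $\varepsilon=1$, the event occurs exactly when no vector is selected twice. Its probability is $\prod_j(1-pp_j)$. $\square$

**5.2. The role of the tolerance.** The factor $\varepsilon^{-2}$ is needed. Take the direct sum of $d/\ell$ Fourier–Dirac pairs of dimension $\ell$. Set $\varepsilon=\ell^{-1/2}$ and $p_j=p$. The event occurs exactly when no summand contributes columns from both bases. Its probability is

$$\left(1-\big(1-(1-p)^\ell\big)^2\right)^{d/\ell}=\exp\left(-(1+o(1))\frac{p^2d}{\varepsilon^2}\right)\qquad\text{as }p\to0.$$

The exponent agrees with Theorem D to first order.

## 6. GENERAL DICTIONARIES

**6.1. The smallest singular value.** For $0<\gamma\le1$, define

$$x(u)=u+\frac\gamma{\gamma+u}\qquad\text{for }u\ge u_*=\sqrt\gamma-\gamma.$$

This function increases from $2\sqrt\gamma-\gamma$ to infinity. Define also

$$\mathcal I(u)=\int_u^\infty\left(\frac1w-\frac1{x(w)}\right)x'(w)\,dw=\log\frac{x(u)}u-\frac1\gamma\log\left(1+\frac\gamma u\right)+\frac1{\gamma+u}.\tag{6.1}$$

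The value $u=0$ occurs only when $\gamma=1$, and then $\mathcal I(0)=1$ by continuity.

**Theorem 9.** *Let $X=\Phi_T$ be a random $m$-column subdictionary, and put $q(x)=\mathbb E\det(xI+H_T)$. Then $q$ is real-rooted. If $\varepsilon>0$ exceeds its roots, then*

$$\mathbb P\{\sigma^2_{\min}(X)>1-\varepsilon\}\ge\varepsilon^{-m}q(\varepsilon).\tag{6.2}$$

*If $\gamma\le1$ and $\varepsilon=x(u)$ with $u\ge u_*$, then $\varepsilon$ exceeds the roots of $q$, and the right-hand side of (6.2) is at least $e^{-m\mathcal I(u)}$.*

*Proof.* For a set $S$ of $n\ge m$ indices, write

$$\chi_S(x)=\det(xI+H_S),\qquad q_S=\frac{m!}{n!}\,\chi_S^{(n-m)}.$$

Each $q_S$ is monic and real-rooted of degree $m$. Start with all $N$ indices and delete uniformly random indices, one at a time, until $m$ remain. The identity $\chi_S'=\sum_{i\in S}\chi_{S\setminus i}$ shows that $q_S$ is a martingale along this process. It ends at $\chi_T$, so it begins at $q$.

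By Cauchy's theorem, each $\chi_{S\setminus i}$ interlaces $\chi_S$. Differentiation preserves interlacing; see the proof of [Rav16, Lem. 2.2]. Thus all the polynomials $q_{S\setminus i}$ interlace $\chi_S^{(n-m-1)}$, and the second largest root of the latter serves as $\xi$. The roots of $\chi_T$ sum to zero, and the largest is $1-\sigma_{\min}^2(X)$. Theorem 4 now gives (6.2).

We turn to the explicit estimate. Put $\Lambda=\|\Phi\|^2$. If $\Lambda=1$, then $H=0$ and the claim is trivial, so assume that $\Lambda>1$. Let $g_1,\dots,g_N$ be the eigenvalues of $\Phi^*\Phi$, and let $\chi(x)=\det(xI+H)$. For $v>0$, Jensen's inequality with weights $g_i/N$ and the bound $\sum g_i^2\le N\Lambda$ give

$$\frac{\chi'}{\chi}(1+v)=\frac1v\left(N-\sum_i\frac{g_i}{v+g_i}\right)\le\frac Nv\left(1-\frac1{v+\Lambda}\right).$$

Write $v=(\Lambda-1)y/(1-y)$ with $0<y<1$. The right-hand side then equals $N/(v+y)$.

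Given $w>0$, choose $y$ so that $m(v+y)/N=w$. Apply Proposition 8 a total of $N-m$ times with $t=m/w$. We find that the point

$$1+v-(N-m)\,w/m=w+1-y$$

exceeds the roots of $q$, and that $q'/q\le m/w$ there. Since $v+y\le\Lambda y/(1-y)$, we have $w\le\gamma y/(1-y)$, which rearranges to $1-y\le\gamma/(\gamma+w)$. The function $q'/q$ decreases to the right of the roots. Therefore $x(w)$ exceeds the roots of $q$, and

$$(q'/q)(x(w))\le m/w.$$

Suppose that $u>0$. Because $x^{-m}q(x)\to1$ as $x\to\infty$, the substitution $x=x(w)$ yields

$$-\log\frac{q(\varepsilon)}{\varepsilon^m}=\int_\varepsilon^\infty\left(\frac{q'}{q}(x)-\frac mx\right)dx\le m\,\mathcal I(u).$$

If $u=0$, let $u\downarrow0$ in these conclusions. The roots of $q$ are at most one and $q(1)\ge e^{-m}>0$, which completes the proof. $\square$

The argument remains valid with $\Lambda=N^{-1}\operatorname{tr}(\Phi^*\Phi)^2$ and $\gamma=m\Lambda/N$. Thus Theorem A also holds for the larger Schatten 4-norm stable rank used in [MSS22, Rav16].

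*Proof of Theorem A.* Write $\varepsilon=x(u)$ with $u\ge u_*$. The integrand in (6.1) lies between $0$ and $\gamma/w^3$. Also, $u=\varepsilon-\gamma/(\gamma+u)\ge\varepsilon-\sqrt\gamma$. Hence

$$\mathcal I(u)\le\frac{\gamma}{2(\varepsilon-\sqrt\gamma)^2}.$$

Next, $\mathcal I(u)\le\mathcal I(u_*)$, and $\mathcal I(u_*)=1$ when $\gamma=1$. For $a=\sqrt\gamma<1$,

$$\mathcal I(u_*)=\log(2-a)+\frac{1-a^2}{a^2}\log(1-a)+\frac1a=\log2-\frac12+\sum_{n\ge1}\left(\frac2{n+2}-\frac1{2^n}\right)\frac{a^n}n.$$

The series has positive coefficients, and the closed form tends to one as $a\uparrow1$. Thus $\mathcal I(u)\le1$. The last assertion of the theorem is the case $\varepsilon=2\sqrt\gamma-\gamma$. $\square$

**6.2. Both singular values.** We first prove Theorem B for independent sampling. The idea is to reach the desired density by repeated halving and to pay for the outliers at each stage.

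**Theorem 10.** *Suppose that $\delta_k\le1$ and $0<\eta\le1$. Let $T$ be a Bernoulli set of density $p=2^{-J}$, where $J$ is a positive integer. If $\beta=p\|\Phi\|^2\le2^{-9}\eta^2$, then*

$$\mathbb P\{\|H_T\|<\delta_k+\eta\}\ge\exp\left(-pN\left(2^{20}\beta/\eta^2\right)^k\right).$$

*Proof.* For $k=1$, apply the second part of Theorem 3 to $H/\eta$. Since $\|pH/\eta\|\le1/2$, the bounds (2.1) give

$$\det(I-p^2H^2/\eta^2)\ge\exp(-2p^2\operatorname{tr}H^2/\eta^2)\ge\exp(-2pN\beta/\eta^2).$$

Now let $k\ge2$. Let $T_J$ contain all the indices, and obtain $T_j$ from $T_{j+1}$ by keeping each index independently with probability $1/2$. Then $T_j$ is a Bernoulli set of density $2^jp$. With $\theta=7/4$, define

$$h_j=\frac\eta2(2^j+\theta^j),\qquad s_j=\frac\eta8\theta^j,\qquad u_j=\max\left\{\frac{s_j}4,\ 2^{j+3}\beta\right\}.$$

We have $h_0=\eta$, $h_{j+1}=2h_j-s_j$, and $2^{j-1}\eta\le h_j\le2^j\eta$. Moreover, $s_j\le h_j$ and

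$$2^{j+3}\beta\le2^{j-6}\eta^2\le\min\{h_j/2,\ s_jh_j/4\}.$$

Thus $(h_j,s_j,u_j)$ satisfies the hypotheses of Theorem 6.

Let $E_j$ be the event $\{\|H_{T_j}\|<\delta_k+h_j\}$. The event $E_J$ is certain because $\|H\|\le2^J\beta<h_J$. Let $\nu_j$ count the eigenvalues of $H_{T_{j+1}}$ with modulus greater than $\delta_k+u_j$, and put $\rho_j=s_j/(12h_j)$. Theorem 6, Harris's inequality, and Jensen's inequality give, in turn,

$$\mathbb P(E_j)\ \ge\ \mathbb E\big[\mathbf 1_{E_{j+1}}\,\rho_j^{\nu_j}\big]\ \ge\ \mathbb P(E_{j+1})\,\mathbb E\rho_j^{\nu_j}\ \ge\ \mathbb P(E_{j+1})\,\rho_j^{\mathbb E\nu_j}.\tag{6.3}$$

Here $\log(1/\rho_j)\le\log\big(96\,(8/7)^j\big)\le5+j/7$. Since $u_j\ge4\cdot2^{j+1}\beta$, Theorem 5 applies to $T_{j+1}$. Using $u_j\ge\eta\theta^j/32$, we get

$$\mathbb E\nu_j\le2^{j+1}pN\left(\frac{32}{49}\right)^{jk}\left(\frac{2^{16}\beta}{\eta^2}\right)^k\le2pN\left(\frac67\right)^j\left(\frac{2^{16}\beta}{\eta^2}\right)^k.$$

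The second step uses $k\ge2$. Iterate (6.3), and note that $\sum_{j\ge0}(5+j/7)(6/7)^j=41$. This yields

$$-\log\mathbb P(E_0)\le82\,pN\,(2^{16}\beta/\eta^2)^k.$$

Finally, $82\le16^k$. $\square$

**6.3. Results.** It remains to pass to samples of fixed size and to construct the extremal examples.

*Proof of Theorem B.* Take $C=2^{29}$. Since $m/N\le\gamma\le1/C$, we may choose $p=2^{-J}$ with $4m\le pN<8m$. Then $\beta\le8\gamma$. Call a set $T$ *good* when $\|H_T\|<\delta_k+\eta$. By Theorem 10, a Bernoulli set of density $p$ is good with probability at least $e^{-t}$, where

$$t=8m\,(2^{23}\gamma/\eta^2)^k\le m/4.\tag{6.4}$$

Let $\pi_n$ be the fraction of $n$-element sets that are good. This fraction is nonincreasing in $n$. By Chernoff's bound, the Bernoulli set has fewer than $m$ elements with probability at most $e^{-M}$, where $M=m/2$. Therefore $e^{-t}\le e^{-M}+(1-e^{-M})\pi_m$. Rearranging, and using the concavity of $1-e^{-x}$, we obtain

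$$\pi_m\ge e^{-t}\,\frac{1-e^{-(M-t)}}{1-e^{-M}}\ge e^{-t}\left(1-\frac tM\right)\ge e^{-t-2t/M}\ge e^{-5t}.$$

Since $5t\le m(C\gamma/\eta^2)^k$, the theorem follows. $\square$

*Proof of Theorem C.* For the first part, apply Theorem B with $\eta=\varepsilon-(k-1)\mu>0$, and take $K=C/\eta^2$.

For the second part, consider the matrix of order $k+1$ with unit diagonal and all other entries equal to $-\varepsilon/k$. Its eigenvalues are $1+\varepsilon/k$ and $1-\varepsilon$, so it is the Gram matrix of $k+1$ unit vectors. Let $\Phi$ be the orthogonal sum of $N/(k+1)$ such blocks. Its coherence is $\varepsilon/k\le\mu$, and $\|\Phi\|^2\le2$. A subdictionary that contains a whole block has $\|X^*X-I\|\ge\varepsilon$.

When $m\ge2k$, a given block is selected in full with probability at least $(m/2N)^{k+1}$. The expected number $\lambda$ of such blocks therefore satisfies

$$\lambda\ge\frac m{2(k+1)}\left(\frac\gamma4\right)^k\ge m\left(\frac\gamma{16}\right)^k.\tag{6.5}$$

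The indicators of a uniform $m$-element set are negatively associated [JP83]. In particular, decreasing events that depend on disjoint blocks occur together with probability at most the product of their probabilities. So the probability that no block is selected in full is at most $e^{-\lambda}$. $\square$

## 7. APPLICATION: REPAIRING A RANDOM SUBDICTIONARY

Beyond the threshold in Theorem C, a random subdictionary may well be ill conditioned. Nevertheless, few of its columns are responsible.

**Theorem 11.** *Assume the hypotheses of Theorem B. Let $R$ be the least number of columns that must be deleted from $X$ to leave a matrix $Y$ with $\|Y^*Y-I\|<\delta_k+\eta$. Then*

$$\mathbb ER\le m\,(C\gamma/\eta^2)^k.$$

The power of $\gamma$ is optimal by (6.5), since each complete block forces a deletion when $\eta=\varepsilon/k$.

*Proof.* Keep $p$ and $t$ from (6.4). Let $S$ have the law of a Bernoulli set of density $p$ conditioned to be good. Let $c_i$ be the conditional probability that $i\in S$, given the earlier coordinates of $S$. Using independent uniform variables $\zeta_i$ on $[0,1]$, construct

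$$S=\{i:\zeta_i\le c_i\}\qquad\text{and}\qquad W=\{i:\zeta_i\le p/2\}.$$

Write $D(c\,\|\,p)$ for the relative entropy of two Bernoulli laws. For $c\le p$, Taylor's theorem gives

$$D(c\,\|\,p)\ge\frac{(p-c)^2}{2p}\ge\frac p2-c.$$

Consequently,

$$\mathbb E|W\setminus S|=\sum_i\mathbb E(p/2-c_i)_+\le\sum_i\mathbb E\,D(c_i\,\|\,p)\le t.$$

In the last step, the chain rule identifies the sum with the relative entropy of the conditioned law. That entropy is minus the logarithm of the probability of being good.

The set $W\cap S$ is good, so $W$ can be repaired with at most $t$ deletions on average. The number of deletions needed is an increasing function of the set. Also, $W$ is a Bernoulli set with mean size at least $2m$, so $\mathbb P\{|W|\ge m\}\ge1-e^{-m/4}\ge1/5$. Conditioning on $|W|$ gives $\mathbb ER\le5t\le m(C\gamma/\eta^2)^k$. $\square$

## 8. APPLICATION: SPLITTING A TIGHT FRAME

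The dual problem asks for subdictionaries that are nearly tight frames. The solution of the Kadison–Singer problem [MSS15] shows that a tight frame of short vectors can be split into two such parts. Theorem 4 counts the splittings.

**Theorem 12.** *Let $a_1,\dots,a_N\in\mathbb C^d$ satisfy $\sum a_ia_i^*=I$ and $\|a_i\|^2\le\alpha\le1$. Let $\epsilon_i$ be independent uniform signs. For each $t>5$,*

$$\mathbb P\left\{\Big\|\sum_i\epsilon_i\,a_ia_i^*\Big\|<t\sqrt\alpha\right\}\ \ge\ \exp\left(-\frac d{t^2-25}\right).$$

A rescaled unit-norm tight frame has $\alpha=d/N$. The choice $t=6$ gives the fraction $e^{-d/11}$ announced in Section 2.5. For fixed $t$, many copies of an orthonormal basis show that exponential decay in $d$ cannot be avoided.

We use Theorems 4.1, 4.5, and 5.1 of [MSS15] in the following form.

**Proposition 13** (Marcus–Spielman–Srivastava). *Let $v_1,\dots,v_N$ be independent, finitely supported random vectors with $\sum\mathbb Ev_iv_i^*=I$ and $\mathbb E\|v_i\|^2\le\kappa$. As the vectors are revealed one at a time, the conditional expectations of $\det(xI-\sum v_iv_i^*)$ form an interlacing martingale. The roots of its initial polynomial are at most $(1+\sqrt\kappa)^2$.*

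*Proof of Theorem 12.* Put $Z=\sum\epsilon_ia_ia_i^*$. Let $v_i=\sqrt2\,(a_i\oplus0)$ when $\epsilon_i=1$, and let $v_i=\sqrt2\,(0\oplus a_i)$ otherwise. Then $\sum v_iv_i^*=(I+Z)\oplus(I-Z)$, and Proposition 13 applies with $\kappa=2\alpha$.

In the variable $y=x-1$, the final polynomial is $\det(y^2I-Z^2)$, whose roots sum to zero. Its expectation is even and real-rooted, so it has the form $\prod_{i=1}^d(y^2-\theta_i^2)$ with

$$0\le\theta_i\le2\sqrt{2\alpha}+2\alpha\le5\sqrt\alpha.$$

Comparing coefficients of $y^{2d-2}$ gives $\sum\theta_i^2=\mathbb E\operatorname{tr}Z^2=\sum\|a_i\|^4\le\alpha d$. By Theorem 4, the probability is at least

$$\prod_i\left(1-\frac{\theta_i^2}{t^2\alpha}\right)\ge\exp\left(-\sum_i\frac{\theta_i^2}{t^2\alpha-\theta_i^2}\right)\ge\exp\left(-\frac d{t^2-25}\right).\qquad\square$$

## 9. TRUNCATED DETERMINANTS

For a Hermitian matrix $M$, define $\det_+M=\det M$ when $M\succ0$, and $\det_+M=0$ otherwise. The proofs in this section rest on one observation. In a single step, only one eigenvalue can cross zero. The determinant is then nonpositive, so truncation can only increase it.

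**9.1. Proof of Theorem 3.** For $t\in[0,1]^N$, put

$$M(t)=I-\operatorname{diag}(\sqrt t)\,A\,\operatorname{diag}(\sqrt t),\qquad f(t)=\det\nolimits_+M(t).$$

Fix all coordinates except $t_j$. The matrix $M_0$ obtained by deleting row and column $j$ does not depend on $t_j$. If $M_0$ is not positive definite, then $f=0$ for every $t_j$. Otherwise, the Schur complement formula gives

$$f(t)=\det M_0\cdot\big(1-t_j(a_{jj}+z^*M_0^{-1}z)\big)_+,\qquad z=(\sqrt{t_i}\,a_{ij})_{i\ne j}.$$

In either case, $f$ is convex in $t_j$. Jensen's inequality, applied to one coordinate at a time, yields

$$\mathbb E\det\nolimits_+(I-A_T)=\mathbb Ef(\mathbf 1_T)\ge f(p_1,\dots,p_N)=\det(I-B).$$

The diagonal entries of $I-A_T$ are at most one. By Hadamard's inequality, $\det_+(I-A_T)\le\mathbf 1\{A_T\prec I\}$. This proves the first claim.

When the diagonal is zero, apply the first claim to $A$ and to $-A$. Both events are decreasing, so Proposition 7 bounds the probability of their intersection from below by $\det(I-B)\det(I+B)$. $\square$

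**9.2. Proof of Theorem 4.** For a monic, real-rooted polynomial $q$, let $f(q)=q(\varepsilon)$ if $\varepsilon$ exceeds its roots, and let $f(q)=0$ otherwise. We claim that $f(q_t)$ is a submartingale.

Condition on the past at time $t$. Since $f\ge0$, we may assume that $\varepsilon$ exceeds the roots of $q_t$. Every possible value of $q_{t+1}$ is nonpositive at $\xi$. Averaging gives $q_t(\xi)\le0$, and hence $\xi<\varepsilon$.

It follows that $q_{t+1}$ has at most one root in $[\varepsilon,\infty)$, counted with multiplicity. If it has one, then $q_{t+1}(\varepsilon)\le0$. So $f(q_{t+1})\ge q_{t+1}(\varepsilon)$ in all cases, and averaging proves the claim.

Thus $\mathbb Ef(q_L)\ge q_0(\varepsilon)$. When $\varepsilon$ exceeds the roots $\lambda_i$ of $q_L$, the positive numbers $\varepsilon-\lambda_i$ have mean $\varepsilon$. Their product $f(q_L)$ is at most $\varepsilon^n$. $\square$

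**9.3. A ratio of determinants.** For highly redundant dictionaries, we need a version of Theorem 3 that charges only for the largest eigenvalues. We obtain it by dividing out the rest of the spectrum.

**Lemma 14.** *Let $0<a<b$, and put $g=b-a$ and $\omega=(g+1)/(2g+1)$. Let $\lambda_i$ be the eigenvalues of $\Phi_U\Phi_U^*$, and assume that $\omega\max_i\lambda_i<b$. If $T$ is a Bernoulli subset of $U$ with density $1/2$, then*

$$\mathbb P\{\|\Phi_T\|^2<b\}\ge\prod_{\lambda_i>a}\left(1-\frac{\omega\lambda_i}b\right).$$

*Proof.* Let $V$ be the span of the eigenvectors with $\lambda_i\le a$, and let $\psi_j$ be the projection of $\varphi_j$ onto $V$. For $w\in[0,1]^U$, put

$$S(w)=\sum_jw_j\varphi_j\varphi_j^*,\qquad S'(w)=\sum_jw_j\psi_j\psi_j^*.$$

We view $S'(w)$ as an operator on $V$. It is the compression of $S(w)$, and $S'(w)\preceq aI$. Define

$$f(w)=\frac{\det_+(I-S(w)/b)}{\det(I-S'(w)/b)}.$$

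When $S(w)\prec bI$, this ratio is the determinant of a Schur complement of $I-S(w)/b$. That complement lies between $0$ and $I$. Hence $f(w)\le\mathbf 1\{S(w)\prec bI\}$.

Fix all weights except $w_j$, and use the subscript $0$ for values at $w_j=0$. If $\|S_0\|\ge b$, then $f=0$ for every $w_j$. Otherwise,

$$f(w)=f_0\,\frac{(1-w_j\alpha)_+}{1-w_j\alpha'},\qquad\alpha=\varphi_j^*(bI-S_0)^{-1}\varphi_j,\quad\alpha'=\psi_j^*(bI-S_0')^{-1}\psi_j.$$

The number $\alpha$ is the maximum of $2\operatorname{Re}(z^*\varphi_j)-z^*(bI-S_0)z$ over all $z$, while $\alpha'$ is the maximum over $z\in V$. Thus $\alpha\ge\alpha'$. Furthermore, $bI-S_0'\succeq gI+\psi_j\psi_j^*$, so

$$\alpha'\le\frac{\|\psi_j\|^2}{g+\|\psi_j\|^2}\le\frac1{g+1}.$$

Now substitute $w_j=(g+1)t_j/(g+t_j)$ in every coordinate. This map fixes $0$ and $1$, and it sends $1/2$ to $\omega$. We have

$$\frac{1-w_j\alpha}{1-w_j\alpha'}=1-\frac{(\alpha-\alpha')(g+1)\,t_j}{g+\big(1-(g+1)\alpha'\big)t_j}.$$

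The subtracted fraction is concave in $t_j$, so $f$ is convex in each $t_j$. Jensen's inequality gives $\mathbb Ef(\mathbf 1_T)\ge f(\omega,\dots,\omega)$, and the right-hand side is the stated product. $\square$

**9.4. Proof of Theorem 6.** First suppose that $h\le1$, so that $u\le s/4$. Define $A=(|H_U|-(\delta+u)I)_+$ by functional calculus. This matrix is positive semidefinite of rank $\nu$, and

$$\|A\|\le2h-s-u,\qquad\pm H_U\preceq(\delta+u)I+A.$$

Therefore $A_T\prec(h-u)I$ implies that $\|H_T\|<\delta+h$. By Theorem 3, the former event has probability at least

$$\det\left(I-\frac A{2(h-u)}\right)\ge\left(\frac{s-u}{2(h-u)}\right)^\nu\ge\left(\frac s{12h}\right)^\nu.$$

Now suppose that $h>1$, so that $4u\le sh$. Since $H_T\succeq-I$, only the largest eigenvalue matters. We use Lemma 14 with $a=1+\delta+u$ and $b=1+\delta+h$, so $g=h-u\ge h/2$. At most $\nu$ of the $\lambda_i$ exceed $a$, and all of them are at most $b+h-s$. Since $1+h\le b\le3h$ and $\omega\ge1/2$,

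$$1-\frac{\omega\lambda_i}b\ \ge\ \frac\omega b\left(\frac{bg}{g+1}-h+s\right)\ \ge\ \frac\omega b\left(s-\frac u{g+1}\right)\ \ge\ \frac s{12h}.$$

The last step uses $u/(g+1)\le2u/h\le s/2$. In particular, the hypothesis of the lemma holds, and its conclusion proves the theorem. $\square$

## 10. THE NUMBER OF OUTLYING EIGENVALUES

This section proves Theorem 5. We regard all the matrices $H_T$ together as one operator, which is block tridiagonal in a Fourier–Walsh basis. Its first $k$ diagonal blocks are controlled by $\delta_k$. Its outlying spectral subspace must therefore decay across those blocks.

Write $\delta=\delta_k$ and $\beta=p\|\Phi\|^2$. If $p=1$, there are no outliers, by (2.1). If $u^2\le32\beta$, the bound follows from $\mathbb E|T|=pN$. We may thus assume that $p<1$ and that

$$\beta\le u/4,\qquad w:=\sqrt{2\beta}\le u/4.\tag{10.1}$$

**10.1. A tridiagonal operator.** Let $\mathcal F$ be the space of functions $f$ that assign to each set $T$ a vector $f(T)\in\mathbb C^N$ supported on $T$. Equip it with the inner product $\langle f,g\rangle=\mathbb E\,f(T)^*g(T)$. Define the self-adjoint operator $\mathcal H$ on $\mathcal F$ by $(\mathcal Hf)(T)=H_Tf(T)$, padded with zeros.

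Let $\tau_j$ be the indicator that $j\in T$. The functions

$$W_S=\prod_{j\in S}\frac{\tau_j-p}{\sqrt{p(1-p)}}$$

form an orthonormal basis for the scalar functions of $T$. Consequently, with $\mathbf e_j$ the standard basis vectors, the functions

$$b_{j,S}=p^{-1/2}\tau_jW_S\,\mathbf e_j=\left(\sqrt p\,W_S+\sqrt{1-p}\,W_{S\cup\{j\}}\right)\mathbf e_j\qquad(j\notin S)$$

form an orthonormal basis for $\mathcal F$. We say that $b_{j,S}$ has *level* $|S|+1$. Let $\Pi_\ell$ be the orthogonal projector onto level $\ell$, with $\Pi_\ell=0$ for $\ell=0$ and for $\ell>N$.

If $f=\sum f_{j,S}\,b_{j,S}$, then the coefficient of $W_U$ in $f$ is the vector

$$\hat f(U)=\sqrt p\,f^{\rm out}_U+\sqrt{1-p}\,f^{\rm in}_U,\qquad f^{\rm out}_U=\sum_{j\notin U}f_{j,U}\,\mathbf e_j,\quad f^{\rm in}_U=\sum_{j\in U}f_{j,U\setminus j}\,\mathbf e_j.$$

We have $\sum_U\|f_U^{\rm out}\|^2=\sum_U\|f_U^{\rm in}\|^2=\|f\|^2$, and Parseval's identity gives

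$$\langle f,\mathcal Hg\rangle=\mathbb E\,f(T)^*Hg(T)=\sum_U\hat f(U)^*H\,\hat g(U).\tag{10.2}$$

For $f$ at level $\ell$, the outer part is nonzero only when $|U|=\ell-1$, and the inner part only when $|U|=\ell$. Hence $\Pi_\ell\mathcal H\Pi_{\ell'}=0$ when $|\ell-\ell'|>1$. We claim that, for $1\le\ell\le k$,

$$\|\Pi_\ell\mathcal H\Pi_\ell\|\le\delta+\beta,\qquad\|\Pi_{\ell+1}\mathcal H\Pi_\ell\|\le w.\tag{10.3}$$

For the first bound, take unit vectors $f,g$ at level $\ell$ and apply the Cauchy–Schwarz inequality in (10.2). The outer parts contribute at most $p\|H\|\le\beta$. The inner parts are supported on sets of size $\ell\le k$, so they contribute at most $\delta$.

For the second bound, take $f$ at level $\ell+1$ and $g$ at level $\ell$. Only sets with $|U|=\ell$ contribute to (10.2). The vectors $f_U^{\rm out}$ and $g_U^{\rm in}$ have disjoint supports, so

$$|(f_U^{\rm out})^*Hg_U^{\rm in}|=|(\Phi f_U^{\rm out})^*(\Phi g_U^{\rm in})|\le\|\Phi\|\sqrt{1+\delta}\;\|f_U^{\rm out}\|\,\|g_U^{\rm in}\|.$$

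Multiply by $\sqrt{p(1-p)}$, sum over $U$, and use $\delta\le1$. This proves (10.3).

**10.2. Decay of the spectral projector.** Let $Q$ be the spectral projector of $\mathcal H$ for the eigenvalues with modulus greater than $\delta+u$, and put $z_\ell=\|\Pi_\ell Q\|$. Inverting $\mathcal H$ on the range of $Q$, we can write $Q=\mathcal HQ\mathcal R$ with $\|\mathcal R\|\le(\delta+u)^{-1}$. Multiply by $\Pi_\ell$ on the left and apply (10.3). For $1\le\ell\le k$, we get

$$(\delta+u)\,z_\ell\le w\,z_{\ell-1}+(\delta+\beta)\,z_\ell+w\,z_{\ell+1}.$$

Suppose that $z_{\ell-1}\le z_\ell$, as is the case for $\ell=1$. Then $(u-\beta-w)z_\ell\le wz_{\ell+1}$, and (10.1) gives

$$z_\ell\le(2w/u)\,z_{\ell+1}\le z_{\ell+1}.$$

By induction, this holds for every $\ell\le k$. Since $z_{k+1}\le1$, we conclude that $z_1^2\le(8\beta/u^2)^k$.

The operator $Q$ acts on $f(T)$ by the corresponding spectral projector $Q(T)$ of $H_T$. The expected number of outliers is therefore

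$$\mathbb E\operatorname{tr}Q(T)=p\sum_{j=1}^N\langle b_{j,\emptyset},Q\,b_{j,\emptyset}\rangle\le pNz_1^2\le pN\left(\frac{8\beta}{u^2}\right)^k.$$

This proves Theorem 5. $\square$

## REFERENCES

- [AS26] E. Akbas and S. Sra. A proof of the Matrix Spencer Conjecture. arXiv:2608.28816, 2026.
- [BT87] J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 57:137–224, 1987.
- [BT91] J. Bourgain and L. Tzafriri. On a problem of Kadison and Singer. *J. reine angew. Math.*, 420:1–43, 1991.
- [CD12] S. Chrétien and S. Darses. Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality. *Statist. Probab. Lett.*, 82:1479–1487, 2012.
- [CT73] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34:251–270, 1973.
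- [Har60] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.
- [HRT26] H. Huang, M. Rudelson, and K. Tikhomirov. Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384, 2026.
- [JP83] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 11:286–295, 1983.
- [Mar96] K. Marton. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.*, 6:556–571, 1996.
- [MSS15] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182:327–350, 2015.
- [MSS22] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families III: Sharper restricted invertibility estimates. *Israel J. Math.*, 247:519–546, 2022.
- [Rav16] M. Ravichandran. Principal submatrices, restricted invertibility and a quantitative Gauss–Lucas theorem. arXiv:1609.04187, 2016.
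- [Sch26] K. Schnass. Conditioning of incoherent sub-dictionaries sampled from a coherent dictionary. arXiv:2606.24323, 2026.
- [She85] J. B. Shearer. On a problem of Spencer. *Combinatorica*, 5:241–245, 1985.
- [SS12] D. A. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 190:83–91, 2012.
- [Šve92] V. Šverák. New examples of quasiconvex functions. *Arch. Rational Mech. Anal.*, 119:293–300, 1992.
- [Tro08a] J. A. Tropp. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.*, 25:1–24, 2008.
- [Tro08b] J. A. Tropp. Norms of random submatrices and sparse approximation. *C. R. Math. Acad. Sci. Paris*, 346:1271–1274, 2008.
- [Tro08c] J. A. Tropp. The random paving property for uniformly bounded matrices. *Studia Math.*, 185:67–82, 2008.
- [Ver06] R. Vershynin. Random sets of isomorphism of linear operators on Hilbert space. In *High Dimensional Probability*, IMS Lecture Notes Monogr. Ser. 51, pages 148–154, 2006.
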